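# The Exact Sample Complexity of Nested Recursive Momentum for Compositional MiniMax Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The NSTORM method of Liu et al. (2023) solves stochastic compositional minimax problems with $\tilde O(\kappa^3/\epsilon^3)$ samples. This rate was described as optimal, both under strong concavity and under the Polyak-Łojasiewicz (PL) condition. We determine how far tuning can improve it, allowing every step-size ratio and all non-increasing learning-rate and momentum schedules. Under strong concavity, we prove a lower bound of $\Omega(\kappa^{5/2}/\epsilon^3)$ and give a tuning that attains it. Under the PL condition, every such tuning needs $\Omega(\kappa^3/\epsilon^3)$ samples, and this is also attained. The two settings therefore differ by a factor $\sqrt\kappa$. Both lower bounds exceed the $\Omega(\kappa^{3/2}/\epsilon^3)$ oracle bound proved in 2026, and both are tight up to constants.

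## 1 Introduction

Deep AUC maximization, risk-averse portfolio selection and robust policy evaluation all combine a worst-case objective with an expectation inside a nonlinear function. They are modeled by

$$\min_x\max_y\ F(x,y)=f(g(x),y),\qquad g(x)=\mathbb E_\xi\, g(x;\xi),\quad f(u,y)=\mathbb E_\zeta\, f(u,y;\zeta).\tag{1}$$

Let $\Phi(x)=\max_yF(x,y)$, and let $\kappa$ be the condition number of the maximization. Liu et al. [1] introduced NSTORM, a single-loop descent-ascent method with recursive momentum estimators. Their theorems bound

$$R_T=\frac1T\sum_{t=1}^T\mathbb E\|\nabla\Phi(x_t)\|,$$

and they report the rate $\tilde O(\kappa T^{-1/3})$ under either strong concavity or the PL condition.

The resulting factor $\kappa^3$ in the sample complexity is shared by several variance-reduced descent-ascent methods [2, 3, 4]. The best known lower bound has the factor $\kappa^{3/2}$ [5, 6]. This leaves open whether the gap comes from the analysis, from the tuning, or from the method.

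In this paper, we settle that question. The table gives the factor multiplying $\epsilon^{-3}$ in the complexity of NSTORM.

| Dual condition | Known lower bound [5, 6] | Upper bound in [1] | This paper |
|---|---|---|---|
| Strongly concave | $\kappa^{3/2}$ | $\kappa^3$ | $\Theta(\kappa^{5/2})$ |
| PL | $\kappa^{3/2}$ | $\kappa^3$ | $\Theta(\kappa^{3})$ |

The deciding quantity is the speed of the dual iterate, because every move adds error to a recursive estimator. Under strong concavity, an energy estimate shows that $y_t$ moves only about $\sqrt\kappa$ times faster than $x_t$. Under the PL condition, estimator noise drives $y_t$ along the set of maximizers, where no restoring force slows it.

## 2 Related Work

**Compositional minimax problem:** SCGDA [7] needs $O(\kappa^4/\epsilon^4)$ samples. NSTORM [1] improves this using the STORM estimator [8]. Deng et al. [9] give a variance-reduced method for stationarity of the Moreau envelope. As reported in [10], a smoothed method of Zhang and Gao reaches primal and dual gradient tolerances $(\epsilon,\epsilon/\sqrt\kappa)$ under the PL condition in $O(\kappa^{3/2}/\epsilon^3)$ iterations. These last two results change both the method and the criterion.

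**Minimax optimization problem:** Zhang, Wu and Yang [5] and Song and Xu [6] prove the $\Omega(\kappa^{3/2}/\epsilon^3)$ bound for zero-respecting algorithms. VR-SPDE [11] attains it for Moreau stationarity. For $\|\nabla\Phi\|$ itself, the variance-reduced upper bound listed in [5] is the $O(\kappa^3/\epsilon^3)$ of SREDA [2]. Pan and Li [12] separate PL from strong concavity for deterministic oracles.

**Lower bounds for specific methods:** The closest work is by Ha [13], who shows that stochastic descent-ascent without variance reduction is suboptimal under the PL condition. We claim no priority for the need for a large time-scale ratio in that setting. Lemma 8 proves the version required here, which starts from an exact maximizer. The local threshold of order $\kappa$ under strong concavity is due to Li et al. [14].

We borrow several tools. Interpolating a function along a prescribed trajectory follows [15], and placing noise in fresh coordinates follows [16]. The quadratic coupling in Lemma 1 appears in [5, 6]. Squared velocity is a classical Lyapunov function for convex-concave flows [17].

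## 3 NSTORM under Strong Concavity

### 3.1 Design Challenge

We first give an informal account. A recursive estimator with weight $\alpha$, whose argument moves by $d$ per step, has mean squared error about $\alpha+d^2/\alpha\ge 2d$. An error in the dual gradient can be amplified by $\kappa$ in $\nabla\Phi$. Accuracy $\epsilon$ therefore requires $d\lesssim\epsilon^2/\kappa^2$.

On a slope of size $\epsilon$, the primal iterate must travel a distance $1/\epsilon$, and the maximizer can travel $\sqrt\kappa/\epsilon$. This suggests $T\gtrsim\kappa^{5/2}/\epsilon^3$. A lower bound must make this argument work for every schedule. An upper bound must exclude faster dual motion, although the maximizer is in general only $O(\kappa)$-Lipschitz.

### 3.2 The Method and Its Tunings

NSTORM starts at $x_1$ and a maximizer $y_1$ of $F(x_1,\cdot)$. For $t\ge2$, it draws independent samples $\xi_t,\zeta_t$ and sets

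$$\begin{aligned}
u_t&=g(x_t;\xi_t)+(1-\beta_t)\big(u_{t-1}-g(x_{t-1};\xi_t)\big),\\
v'_t&=\Pi\big[\nabla g(x_t;\xi_t)+(1-\beta_t)\big(v'_{t-1}-\nabla g(x_{t-1};\xi_t)\big)\big],\\
v''_t&=\nabla_uf(u_t,y_t;\zeta_t)+(1-\beta_t)\big(v''_{t-1}-\nabla_uf(u_{t-1},y_{t-1};\zeta_t)\big),\\
w_t&=\nabla_yf(u_t,y_t;\zeta_t)+(1-\alpha_t)\big(w_{t-1}-\nabla_yf(u_{t-1},y_{t-1};\zeta_t)\big).
\end{aligned}$$

Here $\Pi$ is the Frobenius projection onto matrices of operator norm at most $G$, the constant in the assumptions below. With $v_t=(v'_t)^\top v''_t$, the update is

$$x_{t+1}=x_t-\gamma\eta_tv_t,\qquad y_{t+1}=y_t+\eta_tw_t.$$

At $t=1$, each estimator is an average of $n_0$ samples. The choice in [1] is $n_0=1$.

A **tuning** consists of:

- any ratio $\gamma>0$ and any $1\le n_0\le T$;
- non-increasing sequences $\eta_t\in(0,1]$ and $\alpha_t\in[0,1]$;
- any sequence $\beta_t\in[0,1]$.

A tuning is deterministic and may depend on $\kappa$, $G$ and $T$. The run uses at most $4T$ samples.

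### 3.3 Convergence Analysis

We bound all constants other than $\mu$ by a fixed $G\ge1$, and write $\kappa=1/\mu\ge1$. Variables range over whole Euclidean spaces, since NSTORM does not project its iterates. Jacobian differences are measured in Frobenius norm.

**Assumption 1.** (Smoothness) The maps $g(\cdot;\xi)$ and $\nabla g(\cdot;\xi)$ are $G$-Lipschitz, and $\mathbb E\|\nabla f(a;\zeta)-\nabla f(a';\zeta)\|^2\le G^2\|a-a'\|^2$ for all $a,a'$.

**Assumption 2.** (Bounded Gradient and Gap) We have $\Phi(x_1)-\inf\Phi\le G$. In addition, either $\|\nabla_uf\|\le G$ everywhere, or $g(x;\xi)=x$ and $\|\nabla\Phi(x_1)\|\le G$.

**Assumption 3.** (Bounded Variance) The samples of $g$, $\nabla g$ and $\nabla f$ are unbiased, with variance at most $G^2$.

**Assumption 4.** (Strongly Concave) For every $u$, the function $f(u,\cdot)$ is $\mu$-strongly concave.

**Remark 1.** These are whole-space versions of the assumptions in [1], with two adjustments. First, we state the mean-squared smoothness of $f$, which the proofs in [1] use. Second, [1] bounds all of $\nabla f$, which is impossible for a strongly concave function on a whole space. That bound serves only to control the variation and the estimation error of $\nabla g$. We therefore impose it only on $\nabla_uf$, and waive it when $g$ is the identity. Our hard instances are of this second kind.

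**Theorem 1.** *There are absolute constants $G_0,\kappa_0,c>0$ with the following property. Let $G\ge G_0$, $\kappa\ge\kappa_0$ and $T\ge\kappa^4$. For every tuning, some instance satisfying Assumptions 1–4 has*

$$R_T\ge c\,\kappa^{5/6}\,T^{-1/3}.$$

**Theorem 2.** *Under Assumptions 1–4, there are constants $c_0,A,C$ depending only on $G$ with the following property. Let $T\ge C\kappa^4$, and choose*

$$\gamma=\frac{c_0}{\kappa^2},\quad \eta_t=\eta=\Big(\frac\kappa T\Big)^{1/3},\quad \alpha_t=\alpha=\frac{A\eta^2}{\kappa},\quad \beta_t=\beta=\frac{\alpha}{\kappa},\quad n_0=\lceil1/\beta\rceil.$$

*Then*

$$R_T^2\le\frac1T\sum_{t=1}^T\mathbb E\|\nabla\Phi(x_t)\|^2\le C\kappa^{5/3}T^{-2/3}.$$

**Remark 2.** For $T<\kappa^4$, Lemma 2 gives a worst-case error of $\Omega(\kappa^{-3/2})$. Hence, for $\epsilon$ below a constant times $\kappa^{-3/2}$, the best tuning has sample complexity $\Theta(\kappa^{5/2}/\epsilon^3)$. Compared with [1], it enlarges the learning rate by $\kappa^{1/3}$ and divides $\alpha/\eta^2$ by $\kappa$. After initialization, it still draws two samples per iteration.

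## 4 NSTORM under the PL Condition

### 4.1 Construction of the Hard Instances

The PL condition permits two further obstructions. A curved set of maximizers can make noiseless descent-ascent spiral outward unless $\gamma=O(\kappa^{-2})$. A flat dual direction converts estimator noise into motion, and that motion creates noise in other coordinates.

Informally, the first error has variance $\alpha$ and produces squared moves of size $\eta^2\alpha$. The second error then has variance $\eta^2\alpha/\alpha=\eta^2$, so the momentum weight cancels. Accuracy $\epsilon$ forces $\eta\lesssim\epsilon/\kappa$, and the primal step is at most of order $\epsilon/\kappa^3$.

### 4.2 Convergence Analysis

**Assumption 5.** (PL Condition) For every $x$, the function $F(x,\cdot)$ attains its maximum, and $\|\nabla_yF(x,y)\|^2\ge2\mu(\Phi(x)-F(x,y))$ for all $y$.

**Theorem 3.** *Consider instances satisfying Assumptions 1–3 and 5.*

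*(a) For $G\ge G_0$, $\kappa\ge\kappa_0$ and $T\ge\kappa^4$, every tuning has an instance with $R_T\ge c\,\kappa T^{-1/3}$.*

*(b) For $T\ge C$, choose $\gamma=c_0\kappa^{-2}$, $\eta_t=T^{-1/3}$, $\alpha_t=\beta_t=AT^{-2/3}$ and $n_0=\lceil T^{2/3}/A\rceil$. Then $R_T\le C\kappa T^{-1/3}$ on every instance.*

*The constants in (a) are absolute, and those in (b) depend only on $G$.*

**Remark 3.** Part (b) is the rate of [1] without its logarithm, and is included to certify tightness. Part (a) shows that the improvement in Theorem 2 cannot extend to the PL condition. In all our hard instances, the stochastic gradients are gradients of uniformly smooth sample functions, and the noise is uniformly bounded.

## 5 Conclusion

The best-tuned sample complexity of NSTORM is $\Theta(\kappa^{5/2}/\epsilon^3)$ under strong concavity and $\Theta(\kappa^3/\epsilon^3)$ under the PL condition. These are limits of the method for the criterion $R_T$, and do not restrict other algorithms. Our lower bounds do not cover data-dependent learning rates, such as those of ADA-NSTORM [1], or the subclass with globally bounded $\nabla_uf$.

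## A Useful Lemmas

Write $\Delta a_t=a_{t+1}-a_t$ and $\eta_*=\eta_{\lceil T/2\rceil}$. In the lower bounds, $\lesssim$ and $\asymp$ hide absolute constants, and $\kappa$ is sufficiently large.

All hard instances have $g(x;\xi)=x$. Thus $u_t=x_t$ and $v'_t=I$, and gradient components without noise are estimated exactly. On a noiseless instance, NSTORM is simultaneous gradient descent-ascent.

**Lemma 1 (Ramp).** *Let $k\in[0,2]$ and $0<\nu_1\le\dots\le\nu_{T+1}\le1$, with $\nu_{t+1}\le(1+\gamma\eta_t)\nu_t$. Set $x_1=\ell_1=0$ and*

$$\Delta x_t=\gamma\eta_t\nu_t,\qquad \ell_{t+1}=(1-\mu\eta_t)\ell_t+\gamma\eta_t\nu_t.$$

*There is a function $\varphi$ with 2-Lipschitz derivative such that, on the noiseless instance*

$$F(x,z)=\varphi(x)-\tfrac12(\sqrt k\,x-\sqrt\mu\,z)^2,$$

*NSTORM has primal iterates $x_t$ and*

$$\Phi'(x_t)=k\ell_t-\nu_t,\qquad \Delta z_t=\eta_t\sqrt{k\mu}\,\ell_t,\qquad 0\le\ell_t\le\kappa\gamma\nu_t.$$

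*The initial gap is at most $\frac12+\int_0^{x_{T+1}}\max(0,-\varphi')$.*

*Proof.* The bounds on $\ell_t$ follow by induction. They give $0\le\Delta\ell_t\le\Delta x_t$, and by hypothesis $0\le\Delta\nu_t\le\Delta x_t$. Linear interpolation of $\varphi'(x_t)=k\ell_t-\nu_t$ is therefore 2-Lipschitz.

Extend $\varphi'$ as a constant to the left of $0$. To the right of $x_{T+1}$, keep it constant if it is nonnegative. Otherwise raise it to zero with slope one and keep it at zero. Since $\Phi=\varphi$ and $\varphi'\ge-1$, the gap bound follows.

Put $z_t=\sqrt{k\kappa}(x_t-\ell_t)$. Then $z_1$ is the maximizer, and $\nabla F(x_t,z_t)=(-\nu_t,\sqrt{k\mu}\,\ell_t)$. These gradients reproduce the stated recursions. ∎

The **ramp with onset $t_0$** uses

$$\nu_t=\nu_*:=\min\{1,(\gamma\eta_{t_0}T)^{-1/2}\}\quad(t\ge t_0),\qquad \nu_t=\frac{\nu_{t+1}}{1+\gamma\eta_t}\quad(t<t_0).$$

Before $t_0$ we have $\Delta x_t=\Delta\nu_t$, so $x_{T+1}\le\nu_*(1+\gamma\eta_{t_0}T)$. As $\varphi'\ge-\nu_*$, its initial gap is at most 3.

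**Lemma 2.** *Let $0<\epsilon\le1$. If $\gamma\ge2\mu$ or $\gamma\eta_*T\le\epsilon^{-2}$, some instance satisfying Assumptions 1–4 has $R_T\ge\epsilon/3$.*

*Proof.* In the second case, take the ramp with $k=0$ and onset $\lceil T/2\rceil$. It has $R_T\ge\nu_*/2\ge\epsilon/2$.

In the first case, take $\nu_t\equiv1$ and $k\in\{1,2\}$. While $\ell_t<1$, we have $\Delta\ell_t\ge\Delta x_t/2$. Thus $\varphi'\ge0$ on $[2,x_{T+1}]$, and the gap is at most 3. Both instances have the same sequence $\ell_t$, and $2|\ell_t-1|+|2\ell_t-1|\ge1$. One of them has $R_T\ge1/3$. ∎

To prove a lower bound of order $\epsilon$, we may therefore assume

$$\gamma<2\mu,\qquad \gamma\eta_*\ge\frac1{T\epsilon^2}.\tag{2}$$

We next convert dual motion into a large primal gradient. A **driver** is an instance with a scalar dual variable $z$ whose iterates satisfy $|\Delta z_t|\le1$.

To **attach a probe**, introduce primal and dual variables $r,\theta\in(\mathbb R^2)^D$, with $D=4T^2$ and $r_1=\theta_1=0$. Add to each sample function

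$$\langle r,\theta\rangle-\frac\mu2\|\theta\|^2+\varsigma\big(\sin\theta_{I,1}\cos z+\sin\theta_{I,2}\sin z\big).$$

Here $I$ is uniform on $\{1,\dots,D\}$ and $\varsigma$ is a uniform sign, independent of each other and of the driver. The random term has mean zero, and its first two derivatives are bounded. The probe adds $\kappa\|r\|^2/2$ to $\Phi$. It preserves Assumptions 1–3 with absolute constants, and whichever of Assumptions 4 and 5 the driver satisfies.

Let $\Omega$ be the event that all sampled indices $I$ are distinct. There are at most $2T$ of them, so $\mathbb P(\Omega)\ge1/2$. This event is independent of the driver's noise.

**Lemma 3 (Probe).** *On $\Omega$, the driver evolves as it would without the probe. Let $H\ge24$ be an integer with $\gamma\eta H\ge\max\{\mu,\sqrt\gamma\}$, and suppose $\eta\le\eta_t\le2\eta$ on $[t_*-H,t_*+H]\subseteq[1,T]$. Let $L(t_*)$ be the average of $\|\nabla\Phi\|$ over iterations $t_*+1,\dots,t_*+H$.*

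*There are deterministic numbers $a_s\in[0,1]$, with $a_{s-1}=(1-\alpha_s)a_s$ for $s\le t_*$, such that on $\Omega$:*

1. *if $a_{t_*-H}<1/2$, then $L(t_*)\gtrsim\kappa/\sqrt H$;*
2. *in all cases, $L(t_*)\gtrsim\kappa\big(\sum_{s=2}^{t_*}a_s^2|\Delta z_{s-1}|^2\big)^{1/2}$.*

*Proof.* On $\Omega$, block $I_t$ of $(r,\theta)$ is zero through time $t$. The probe's sample therefore contributes no gradient in $z$ at either query point. The same holds for the initial samples. This proves the first claim.

Let $e_t$ be the error in the estimated $\theta$-gradient. Then $e_t=(1-\alpha_t)e_{t-1}+n_t$. Identifying $\mathbb R^2$ with $\mathbb C$, the vector $n_t$ is supported on block $I_t$, where it equals $\varsigma_t(e^{iz_t}-(1-\alpha_t)e^{iz_{t-1}})$. The vectors $e_1,n_2,n_3,\dots$ are orthogonal, and

$$\|n_t\|^2=\alpha_t^2+4(1-\alpha_t)\sin^2(\Delta z_{t-1}/2)\ge\max\{\alpha_t^2,|\Delta z_{t-1}|^2/5\}.\tag{3}$$

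The probe obeys $\Delta r_t=-\gamma\eta_t\theta_t$ and $\Delta\theta_t=\eta_t(r_t-\mu\theta_t+e_t)$. Put $\tau_t=\sum_{s\le t}\eta_s$ and $B=\tau_{t_*+H-1}-\tau_{t_*}\asymp H\eta$. Let $\Psi(\tau)=\sin^2(\pi(\tau-\tau_{t_*})/B)$ on $[\tau_{t_*},\tau_{t_*}+B]$, and let it vanish elsewhere. Set

$$\psi_t=\Psi(\tau_t),\qquad\chi_t=\mu\psi_t-\frac{\psi_t-\psi_{t-1}}{\eta_t}.$$

Two summations by parts give

$$\sum_t\eta_t\psi_te_t=\sum_t\eta_t(\chi_t\theta_t-\psi_tr_t)=\sum_{t=t_*+1}^{t_*+H}\Big(\frac{\chi_t-\chi_{t-1}}\gamma-\eta_t\psi_t\Big)r_t.$$

The quotient in $\chi_t$ is the average of $\Psi'$ over $[\tau_{t-1},\tau_t]$. Hence $|\chi_t-\chi_{t-1}|\lesssim\eta(B^{-2}+\mu B^{-1})\lesssim\gamma\eta$. Also $\sum_t\eta_t\psi_t\asymp H\eta$. Normalize $\eta_t\psi_t$ to weights $\omega_t$ of sum one, and let $Z=\sum_t\omega_te_t$. Since $\|\nabla\Phi\|\ge\kappa\|r\|$, we obtain $L(t_*)\gtrsim\kappa\|Z\|$.

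Define $a_s=\sum_{t\ge s}\omega_t\prod_{j=s+1}^t(1-\alpha_j)$. By orthogonality, $\|Z\|^2\ge\sum_{s\ge2}a_s^2\|n_s\|^2$, so (3) proves statement 2.

Finally, $\alpha_sa_s=\omega_{s-1}+a_s-a_{s-1}$. This gives the stated recursion and

$$\sum_{s=t_*-H+1}^{t_*+H}\alpha_sa_s=1-a_{t_*-H}.$$

If the right side exceeds $1/2$, then (3) and Cauchy–Schwarz give $\|Z\|^2\ge1/(8H)$. ∎

**Lemma 4 (Choice of scale).** *Let $T\ge\kappa^4$ and $T\epsilon^3\in\{\kappa^{5/2},\kappa^3\}$, and assume (2). There are $\lambda\ge1$ and an integer interval $J\subseteq[T/4,\lceil T/2\rceil]$ on which $\eta\le\eta_t\le2\eta$, where $\eta=\lambda^4\eta_*$, with the following properties. For $\sigma=\lambda\epsilon/\kappa$ and $H=\lceil24/\sigma^2\rceil$, we have $\sigma\le1$ and*

$$\gamma\eta H\ge\frac{24\kappa^2}{T\epsilon^4}.\tag{4}$$

*Moreover, if $\mathbb EL(t_*)\gtrsim\kappa\sigma$ whenever $[t_*-3H,t_*+H]\subseteq J$, then $R_T\gtrsim\epsilon$.*

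*Proof.* Partition the indices in $[T/4,\lceil T/2\rceil]$ according to $\eta_t/\eta_*\in[2^j,2^{j+1})$, for $j\ge0$. The parts are intervals by monotonicity. Since $\sum_j2^{-j/4}<\infty$, some part $J$ has $|J|\gtrsim T/\lambda$, where $\lambda=2^{j/4}$.

By (2), $\lambda^4\le1/\eta_*\le\gamma T\epsilon^2$. Thus $\sigma^4\le\gamma T\epsilon^6/\kappa^4\le1$. Inequality (4) also follows from (2).

Finally, $|J|/H\gtrsim T\epsilon^2/\kappa^2\ge\sqrt\kappa$, so $|J|\ge10H$. There are at least $|J|/(2H)$ disjoint averaging windows of the stated kind. Summing over them gives $R_T\gtrsim(|J|/T)\kappa\sigma\gtrsim\epsilon$. ∎

## B Proof of Theorem 1

Set $\epsilon=\kappa^{5/6}T^{-1/3}\le\kappa^{-1/2}$. By Lemma 2, assume (2), and take the quantities from Lemma 4. Inequality (4) gives $\gamma\eta H\ge24/(\epsilon\sqrt\kappa)\ge24$. Thus Lemma 3 applies, and $\mu\eta H\ge12$.

Use the ramp with $k=1$ and onset $t_0=\min J$. It is a driver, since $|\Delta z_t|\le\sqrt\kappa\,\gamma\le1$. Attach a probe.

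For $t\in J$ with $t\ge t_0+H$, the recursion for $\ell_t$ gives

$$\ell_t\ge\kappa\gamma\nu_*\big(1-(1-\mu\eta)^H\big)\ge\kappa\gamma\nu_*/2.$$

Since $\nu_*\asymp(\gamma\eta T)^{-1/2}$, it follows from (2) that

$$\Delta z_t\gtrsim\sqrt{\frac{\kappa\gamma\eta}T}\ge\frac{\lambda^2\sqrt\kappa}{T\epsilon}=\sigma^2.$$

Fix a window as in Lemma 4 and work on $\Omega$. If $a_{t_*-H}<1/2$, statement 1 of Lemma 3 gives $L(t_*)\gtrsim\kappa\sigma$. Otherwise $a_s\ge1/2$ throughout $[t_*-H,t_*]$, and statement 2 gives

$$L(t_*)\gtrsim\kappa\sqrt{H\sigma^4}\gtrsim\kappa\sigma.$$

As $\mathbb P(\Omega)\ge1/2$, Lemma 4 yields $R_T\gtrsim\epsilon$. ∎

## C Proof of Theorem 2

In this section, hidden constants depend only on $G$. We choose $c_0$ small, then $A$ large, and then $C$ large. Write

$$[a]=\frac1T\sum_{t=1}^T\mathbb E\|a_t\|^2,\qquad X=[\Delta x],\quad Y=[\Delta y],\quad S=\gamma[v]+[w].$$

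Then $X\le\gamma\eta^2S$ and $Y\le\eta^2S$. Estimators at time $T+1$ are defined by one additional step. All second moments are finite by induction.

Let $d_t=(d_t^u,d_t^y)=\nabla f(u_t,y_t)$ and $p_t=\nabla g(x_t)^\top d_t^u$. The four estimation errors are

$$e^u_t=u_t-g(x_t),\quad e'_t=v'_t-\nabla g(x_t),\quad e''_t=v''_t-d^u_t,\quad e^w_t=w_t-d^y_t.$$

Whenever we use $\|\nabla_uf\|\le G$, it multiplies a Jacobian error or variation. Such terms vanish when $g$ is the identity, so both cases of Assumption 2 are covered. In both cases, $\|p_1\|\lesssim1$.

**Lemma 5.** *Under Assumptions 1–3, let $0<\beta\le\alpha\le1$ and $n_0\ge1/\beta$. With $N=X+Y+\alpha^2$,*

$$[e^u]+[e']\lesssim\beta+\frac X\beta,\qquad [v-p]\lesssim\beta+\frac{X+Y}\beta,\qquad [e^w]\lesssim\frac N\alpha,$$

$$[\Delta u]\lesssim X+\beta^2,\qquad[\Delta d]+[\Delta w]+[\Delta p]\lesssim N.$$

*Proof.* We have $e^u_{t+1}=(1-\beta)e^u_t+n_{t+1}$, where $n_{t+1}$ is conditionally centered and

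$$\mathbb E\|n_{t+1}\|^2\lesssim\beta^2+\mathbb E\|\Delta x_t\|^2.\tag{5}$$

The initial mean squared error is $O(\beta)$. Unrolling and averaging bounds $[e^u]$. The same argument bounds $[e']$, because projection cannot increase that error. The identity $\Delta u_t=g(x_{t+1})-g(x_t)-\beta e^u_t+n_{t+1}$ bounds $[\Delta u]$.

The errors $e''$ and $e^w$ satisfy the same recursion, with weights $\beta$ and $\alpha$, and with $(\Delta u_t,\Delta y_t)$ replacing $\Delta x_t$. Also $\|v_t-p_t\|\lesssim\|e'_t\|+\|e''_t\|$. This proves the first line.

Smoothness bounds $[\Delta d]$ and $[\Delta p]$. Finally, $\Delta w_t$ equals $\Delta d^y_t-\alpha e^w_t$ plus its centered innovation, which bounds $[\Delta w]$. ∎

**Lemma 6.** *In addition, suppose Assumption 5 holds, $\gamma=c_0\kappa^{-2}$, $\beta\ge\alpha/\kappa$, and $\eta$ is below a small constant. Then*

$$S+\kappa^{-2}[\nabla\Phi]\lesssim\frac1{\eta T}+\alpha+\frac X\beta+\frac Y\alpha.\tag{6}$$

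*Proof.* The function $F$ is $O(1)$-smooth. We use two standard consequences of the PL condition. First, $\nabla\Phi(x)=\nabla_xF(x,y^*)$ for every maximizer $y^*$, and $\nabla\Phi$ is $O(\kappa)$-Lipschitz [18, Lemma A.5]. Second, the distance from $y$ to the maximizers is at most $\kappa\|\nabla_yF\|$ [19]. Together they give

$$\|\nabla\Phi-\nabla_xF\|\lesssim\kappa\|\nabla_yF\|.\tag{7}$$

Let $P_t=2\Phi(x_t)-F(x_t,y_t)$. Then $P_1=\Phi(x_1)$ and $P_t\ge\inf\Phi$. Smoothness gives

$$\Delta P_t\le-\gamma\eta\langle2\nabla\Phi-\nabla_xF,v_t\rangle-\eta\langle\nabla_yF,w_t\rangle+O\big(\kappa\gamma^2\eta^2\|v_t\|^2+\eta^2\|w_t\|^2\big).$$

Apply $-\langle a,b\rangle\le-\frac12\|b\|^2+\frac12\|a-b\|^2$ and (7). For small $c_0$ and $\eta$,

$$\Delta P_t\le-\frac\eta4\big(\gamma\|v_t\|^2+\|w_t\|^2\big)+O(\eta)\big(\gamma\|v_t-\nabla_xF\|^2+\|w_t-\nabla_yF\|^2\big).$$

Thus $S\lesssim1/(\eta T)+E$, where $E=\gamma[v-\nabla_xF]+[w-\nabla_yF]$. Inequality (7) also gives $[\nabla\Phi]\lesssim\kappa^2(S+E)$. By Lemma 5 and $\gamma/\beta\le1/\alpha$,

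$$E\lesssim\gamma[v-p]+[e^w]+[e^u]\lesssim\alpha+X/\beta+Y/\alpha.\qquad∎$$

The next lemma supplies the gain of $\sqrt\kappa$.

**Lemma 7.** *Under the hypotheses of Theorem 2, $Y\lesssim\kappa X+\alpha^2$, with a hidden constant independent of $A$.*

*Proof.* The function $f(u,y)+G\|u\|^2/2$ is convex in $u$ and $\mu$-strongly concave in $y$. Its saddle operator therefore satisfies

$$\mu\|\Delta y_t\|^2\le G\|\Delta u_t\|^2+\langle\Delta d^u_t,\Delta u_t\rangle-\langle\Delta d^y_t,\Delta y_t\rangle.\tag{8}$$

We bound the time-averaged expectations of the two inner products. Both bounds use the telescoping identity

$$-2\langle\Delta a_t,a_t\rangle=\|a_t\|^2-\|a_{t+1}\|^2+\|\Delta a_t\|^2.\tag{9}$$

*Dual term.* Given the past and $\xi_{t+1}$, the mean of $\Delta w_t$ is $\Delta d^y_t-\alpha e^w_t$. Hence

$$-\mathbb E\langle\Delta d^y_t,\Delta y_t\rangle=-\eta\,\mathbb E\langle\Delta w_t,w_t\rangle-\alpha\,\mathbb E\langle e^w_t,\Delta y_t\rangle.$$

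Since $y_1$ is a maximizer, $\mathbb E\|w_1\|^2\lesssim\beta$. By (9), Lemma 5 and Cauchy–Schwarz, the average is at most $O(\eta\beta/T+(\eta+\sqrt\alpha)N)$.

*Primal term.* Write

$$\Delta u_t=\nabla g(x_t)\Delta x_t+\rho_t-\beta e^u_t+n_{t+1},$$

where $\rho_t$ is the Taylor remainder and $\|\rho_t\|\lesssim\|\Delta x_t\|^2$. The terms $\rho_t$ and $\beta e^u_t$ contribute $O(X)$ and $O(\sqrt\beta N)$.

The point $y_{t+1}$ is fixed before $\xi_{t+1}$ is drawn. Therefore

$$\mathbb E\langle\Delta d^u_t,n_{t+1}\rangle=\mathbb E\langle\nabla_uf(u_{t+1},y_{t+1})-\nabla_uf(u_t,y_{t+1}),n_{t+1}\rangle.$$

By (5) and Lemma 5, its average is $O(X+\beta^2)$. In particular, it contains no $Y$ term.

The remaining contribution is

$$\langle\Delta d^u_t,\nabla g(x_t)\Delta x_t\rangle=-\gamma\eta\langle\Delta p_t,p_t\rangle-\gamma\eta\langle\Delta p_t,v_t-p_t\rangle+O(\|\Delta x_t\|^2).$$

By (9) and $[v-p]\lesssim N/\beta$, its average is at most $O(\gamma\eta/T+\gamma\eta N/\sqrt\beta+X)$.

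*Combining the terms.* Multiply (8) by $\kappa$ and use $\kappa\gamma\eta/\sqrt\beta=c_0/\sqrt A$. We obtain

$$Y\lesssim\kappa X+\kappa\beta^2+\frac{\kappa\eta(\gamma+\beta)}T+\big(\kappa\eta+\kappa\sqrt\alpha+A^{-1/2}\big)N.$$

We have $\kappa\beta^2\le\alpha^2$ and $\beta\le\kappa^{-2}$. The third term is thus $O(\eta/(\kappa T))=O(\eta^4/\kappa^2)=O(\alpha^2)$. Since $\kappa\eta\le C^{-1/3}$, the coefficient of $N$ becomes arbitrarily small when $A$ and then $C$ are large. Absorbing its $Y$ part proves the lemma. ∎

We now prove the theorem. By Lemma 7 and $\beta=\alpha/\kappa$,

$$\frac X\beta+\frac Y\alpha\lesssim\frac X\beta+\alpha\lesssim\frac SA+\alpha.$$

For large $A$, the term $S/A$ is absorbed in (6). As $1/(\eta T)=\eta^2/\kappa$, we conclude that

$$[\nabla\Phi]\lesssim A\kappa\eta^2=A\kappa^{5/3}T^{-2/3}.$$

The condition $T\ge C\kappa^4$ also ensures $\alpha\le1$ and $n_0\le T$. The bound on $R_T^2$ follows from Jensen's inequality. ∎

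## D Proof of Theorem 3

**Lemma 8 (Spiral).** *Suppose $576\mu^2\le\gamma<2\mu$ and $\gamma\eta_*T\ge1$. For sufficiently large $\kappa$, some noiseless instance satisfying Assumptions 1–3 and 5 has $R_T\ge1/3$.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Put $h_t=\sqrt\gamma\,\eta_t$ and $\tau_t=\sum_{s<t}h_s$. All $h_t$ are at most $\sqrt{2/\kappa}$. We prescribe a growing trajectory, and then build a function that produces it.

*The trajectory.* Fix a small absolute constant $\bar\tau>0$. Let $\chi$ equal $0$ on $[0,\bar\tau]$ and $1$ on $[2\bar\tau,\infty)$, and be linear between. Set $\Lambda_t=(1-7i\chi(\tau_t))/6$. Starting from $x_1=b_1=-1$, define

$$p_t=x_t-b_t,\qquad\Delta x_t=-h_tb_t,\qquad\Delta b_t=h_t\Lambda_tp_t.$$

For $\tau_t\le1$, Gronwall's inequality and summation give

$$b_t=-1+O(\tau_t^2),\qquad p_t=\tau_t+O(\tau_t^2),\tag{10}$$

with constants independent of $\bar\tau$.

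For $\Lambda=(1-7i)/6$, the roots of $s^2+\Lambda s+\Lambda$ are $s_+=(1+3i)/2$ and $s_-=-(2+i)/3$. Let $P_t^\pm=b_t-s_\pm p_t$. By (10),

$$|P^+_t|=1+\tau_t/2+O(\tau_t^2),\qquad|P^-_t|=1-2\tau_t/3+O(\tau_t^2).$$

At the first index with $\tau_t\ge2\bar\tau$, we therefore have $|P^+_t|\ge1+\bar\tau/2$ and $|P^-_t|\le1$. From then on, $P^\pm_{t+1}=(1+h_ts_\pm)P^\pm_t$. Thus $|P^-_t|\le1$ and $\Delta|P^+_t|\asymp h_t|P^+_t|$. Moreover,

$$p_t=\frac{P^-_t-P^+_t}{s_+-s_-},\qquad x_t=\frac{(1+s_+)P^-_t-(1+s_-)P^+_t}{s_+-s_-}.$$

It follows that $|p_t|\asymp|P^+_t|$ in this phase, and that $|x_t|\ge1$ once $\tau_t$ exceeds an absolute constant.

*A curve through the trajectory.* Let $\delta=1/\sqrt{12}$, $y_1=-1/\delta$ and $q_1=0$. Define

$$\Delta y_t=h_t\delta p_t,\quad\Delta q_t=h_t\delta|p_t|,\quad c_t=b_t-\delta y_t,\quad m_t=\frac{\Lambda_t-\delta^2}{\delta}\frac{p_t}{|p_t|},$$

with $m_1=\delta$. Since $\operatorname{Re}\Lambda_t=2\delta^2$,

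$$\Delta c_t=m_t\Delta q_t,\qquad\langle p_t,m_t\rangle=\delta|p_t|.\tag{11}$$

If $\tau_{t+1}\le\bar\tau$, the trajectory is real and $m_{t+1}=m_t=\delta$. Otherwise $\tau_t\ge\bar\tau/2$. Then (10), together with $\Delta q_t\asymp\Delta|P^+_t|$ in the final phase, gives $|p_t|\asymp1+q_t$ and $|b_t|\lesssim|p_t|$. Consequently $|\Delta p_t|\lesssim h_t|p_t|$, and

$$|\Delta m_t|\lesssim h_t\asymp\frac{\Delta q_t}{1+q_t}.$$

On each nondegenerate interval $[q_t,q_{t+1}]$ with $t<T$, put $s=(q-q_t)/\Delta q_t$ and

$$c(q)=c_t+m_t(q-q_t)+\Delta m_t\,\Delta q_t\,s^2(s-1).$$

Extend $c$ linearly at both ends. This gives a $C^1$ curve with $c(q_t)=c_t$, $c'(q_t)=m_t$ and $c(0)=0$. It satisfies

$$|c|\lesssim1+|q|,\qquad|c'|\lesssim1,\qquad|c''|\lesssim(1+|q|)^{-1}\quad\text{a.e.}\tag{12}$$

*The function.* Fix a smooth, compactly supported map $U:\mathbb C\to\mathbb C$ that equals the identity on the unit disc. Put $\rho(q)=\sqrt{(1+q^2)/\gamma}$ and

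$$K(a,q)=\big\langle\rho(q)U(a/\rho(q)),c(q)\big\rangle,\qquad Q(a,q)=\tfrac12|a|^2-K(a,q)+\tfrac12|c(q)|^2.$$

The product rule and (12) give

$$\|K_{aa}\|\lesssim\sqrt\gamma,\qquad\|K_{aq}\|\lesssim1,\qquad|Q_{qq}|\lesssim\gamma^{-1/2}.\tag{13}$$

For large $\kappa$, the function $Q(\cdot,q)$ is $\frac12$-strongly convex and $|c(q)|<\rho(q)$. On $|a|<\rho(q)$ it equals $\frac12|a-c(q)|^2$. Its minimum is therefore zero for every $q$, and $|\nabla_aQ|^2\ge Q$.

Define

$$\tilde F(x,y,q)=\tfrac12|x|^2-Q(x-\delta y,q),\qquad F(\hat x,y,q)=\sqrt\gamma\,\tilde F(\hat x/\sqrt\gamma,y,q),$$

where $\hat x$ is primal and $(y,q)$ is dual. Since $\tilde F_{xx}=K_{aa}$, the bounds (13) show that $F$ is $O(1)$-smooth. Also $\Phi(\hat x)=|\hat x|^2/(2\sqrt\gamma)$, and

$$\|\nabla_{(y,q)}F\|^2\ge\gamma\delta^2Q=\frac{\sqrt\gamma}{12}(\Phi-F)\ge2\mu(\Phi-F).$$

Start at $\hat x_1=\sqrt\gamma\,x_1$. The point $(y_1,q_1)$ is a maximizer, the initial gap is $\sqrt\gamma/2$, and $\|\nabla\Phi(\hat x_1)\|=1$.

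*Verification of the run.* Along the trajectory, $|x_t-\delta y_t|=|p_t+c_t|\lesssim1+q_t$, which is less than $\rho(q_t)$ for large $\kappa$. By (11),

$$\nabla\tilde F(x_t,y_t,q_t)=(b_t,\ \delta p_t,\ \delta|p_t|).$$

The NSTORM iterates on $F$ are thus exactly $(\sqrt\gamma\,x_t,y_t,q_t)$, and their primal gradient norms are $|x_t|$. For $t>\lceil T/2\rceil$, we have $\tau_t\ge\sqrt\gamma\,\eta_*T/2\ge1/(2\sqrt\gamma)$. Hence $|x_t|\ge1$ at all these times, and $R_T\ge1/3$. ∎

**Proof of part (a).** Set $\epsilon=\kappa T^{-1/3}\le1$. Strong concavity implies the PL condition. By Lemmas 2 and 8, we may assume (2) and $\gamma<576\mu^2$.

Take the quantities from Lemma 4. By (4), $\gamma\eta H\ge24\mu\ge\max\{\mu,\sqrt\gamma\}$, so Lemma 3 applies. By (2),

$$\eta\ge\frac{\lambda^4}{\gamma T\epsilon^2}\ge\frac{\lambda^4\epsilon}{576\kappa}\gtrsim\sigma.$$

Use as driver the sample function $\varsigma'z$, where $\varsigma'$ is a uniform sign, and start at $z_1=0$. Its mean is zero, so every $z$ is a maximizer. Its gradient estimator $E_t$ satisfies

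$$E_t=(1-\alpha_t)E_{t-1}+\alpha_t\varsigma'_t,\qquad\Delta z_t=\eta_tE_t.$$

Thus $E_t$ is a convex combination of at most $2T$ independent signs. In particular, $|\Delta z_t|\le1$, $\mathbb EE_t^2\ge1/(2T)$ and $\mathbb EE_t^4\le3(\mathbb EE_t^2)^2$. We claim that

$$\mathbb EE_{s-1}^2\gtrsim\alpha_s+1/T\qquad(T/8\le s\le T).\tag{14}$$

This is immediate if $\alpha_s<20/T$. Otherwise, by monotonicity of the weights $\alpha_t$, the last $\lceil1/\alpha_s\rceil$ signs in $E_{s-1}$ have total weight at least $1/2$. Cauchy–Schwarz then gives $\mathbb EE_{s-1}^2\ge\alpha_s/8$.

Attach a probe, and fix a window as in Lemma 4. If $a_{t_*-H}<1/2$, Lemma 3 gives $\mathbb EL(t_*)\gtrsim\kappa\sigma$.

Otherwise $a_{t_*}\ge1/2$. Let $s_0$ be the smallest integer at least $T/8$ with $a_{s_0}\ge1/4$. If $s_0=\lceil T/8\rceil$, the interval $[s_0,t_*]$ has length $\Omega(T)$. If not, then

$$\prod_{s=s_0}^{t_*}(1-\alpha_s)=\frac{a_{s_0-1}}{a_{t_*}}<\frac12,$$

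so $\sum_{s=s_0}^{t_*}\alpha_s\ge1/2$. In either case, (14) shows that $W=\sum_{s=s_0}^{t_*}E_{s-1}^2$ has $\mathbb EW\gtrsim1$.

The fourth-moment bound gives $\mathbb EW^2\le3(\mathbb EW)^2$. By Hölder's inequality,

$$\mathbb E\sqrt W\ge\frac{(\mathbb EW)^{3/2}}{(\mathbb EW^2)^{1/2}}\gtrsim1.$$

On $[s_0,t_*]$ we have $a_s\ge1/4$ and $\eta_{s-1}\ge\eta$. Since $W$ is independent of $\Omega$, statement 2 of Lemma 3 yields

$$\mathbb EL(t_*)\gtrsim\kappa\eta\,\mathbb E\sqrt W\gtrsim\kappa\sigma.$$

Lemma 4 now gives $R_T\gtrsim\epsilon$. ∎

**Proof of part (b).** Lemmas 5 and 6 do not require strong concavity. With $\alpha=\beta=A\eta^2$, we have $X/\beta+Y/\alpha\lesssim S/A$. Absorbing this term in (6) and setting $\eta=T^{-1/3}$ gives $[\nabla\Phi]\lesssim A\kappa^2T^{-2/3}$. Jensen's inequality completes the proof. ∎
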